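# Searching the Set of Good Models Without Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit for disparate impact asks whether some model is as accurate as the one in use and less discriminatory. The general-purpose way to search for such a model is to call a cost-sensitive learning algorithm repeatedly. This returns a lottery over models, which may be fair although no model in it is. We determine the cost of removing the lottery. With $q$ calls for a class of VC dimension $d$, a deterministic rule that competes with the least discriminatory good model must combine $\Theta\big(\frac{d}{\log q}\log\frac{d}{\log q}\big)$ models in the worst case, and this many suffice. A polynomial budget therefore requires $\Theta(d)$ models where a lottery requires two. Finding a single model requires exponentially many calls, even if almost every model in the class is optimal and nearly fair. We also study monotone lending rules, which can be trained in polynomial time. There the search has a polynomial-time approximation scheme with three features and, under the randomized exponential time hypothesis, has none with four.

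## 1 Introduction

Lenders, employers and courts rely on predictive models, and in many prediction tasks a large number of models are about equally accurate [1]. These models can treat protected groups very differently. The difference has legal consequences, since a firm will struggle to defend a model as a business necessity if an equally accurate one has smaller disparities [2].

Coston, Rambachan and Chouldechova [3] turned this observation into two problems over *the set of good models*, the models whose loss is below a given tolerance. The first is to find the range of disparities in this set. The second is to find its least discriminatory member. Their algorithm, FaiRS, applies to any model class because it uses the class only through a cost-sensitive learning oracle.

Like the reductions on which it builds [4, 5], FaiRS solves a relaxation in which the model is drawn at random. The relaxation changes both problems. A lottery can put weight on models that are not good. It can also reach parity by mixing a model that favors one group with a model that favors the other. An auditor holding such a lottery has not shown that any single model is a better alternative, and a lender may be unwilling to decide applications by chance. Can the reductions approach solve the original problems?

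We show that it cannot do so efficiently, however the calls are chosen, and we identify what it can do instead. Our main result is a tradeoff, tight up to constant factors, between the number of oracle calls and the number of models that a deterministic rule must combine. Both directions rest on the ability of a rich class to fit noise. That ability lets a few discriminatory models, slightly perturbed, win almost every call. It is also limited by the VC dimension, so an algorithm can force the perturbations to be large enough to use.

**Contributions**: We (1) show that the range of disparities given by lotteries cannot be narrowed with subexponentially many calls, and characterize the objectives for which a single optimal model can be found [§4.1]; (2) show that the search stays exponentially hard when less discriminatory models are abundant [§4.2]; (3) give a derandomization algorithm and prove that its tradeoff between calls and models is optimal [§5]; and (4) locate a computational threshold between three and four features for monotone lending rules [§6]. Proofs are in the Appendix.

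## 2 Background and Related Work

### 2.1 Rashomon Effect and Less Discriminatory Alternatives

A large set of good models tends to contain models with other desirable properties [6]. For particular classes the set can be searched by enumeration or integer programming [7, 8]. Laufer, Raghavan and Barocas [9] show that finding a least discriminatory unrestricted classifier exactly is NP-hard, but that it can be approximated efficiently. Our lower bounds hold at constant accuracy. Recent work gives stopping rules for searches by retraining [10] and inference under selective labels over all decision rules [11]. We ask which members of a restricted class any training-based search can reach.

### 2.2 Reductions for Fair Classification

Reductions to cost-sensitive learning handle fairness constraints and nonlinear performance measures by returning lotteries [4, 5, 12, 13], whose support can be made small [14]. Three routes to a deterministic rule are known. One can search over Lagrange multipliers without a general guarantee [4]. One can assume that the class is rich enough to make the duality gap small [15]. Or one can replace the lottery by a hash of the applicant's features [16]. Hashing leaves the model class and need not preserve properties such as monotonicity. We study rules assembled only from members of the class.

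### 2.3 Optimization with a Linear Oracle

Weighted sums of objectives recover the convex hull of a tradeoff curve [17]. The closest precedent for our lower bounds is due to Lee, Onn and Weismantel [18]. They prove an exponential lower bound for a nonlinear function of two linear criteria over independence systems given by a linear optimization oracle. Derandomization is also known to be NP-hard in robust optimization with many objectives [19]. To our knowledge, earlier work gives neither bounds in terms of VC dimension nor a tradeoff for rules that combine several models.

We borrow several techniques. Hiding a solution behind its average resembles the symmetry gap method [20]. Lemma 3 combines ideas on convex hulls of random binary vectors [21] with the random set systems of [22]. Our rounding steps are Shapley–Folkman arguments. The algorithm in §6 uses greedy guessing in the style of [23], followed by planar separators [24].

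## 3 Setting and Problem Formulation

The data are $n$ records $(X_i,A_i,Y_i)$, with features $X_i$, a sensitive attribute $A_i\in\{0,1\}$ and an outcome $Y_i\in[0,1]$. A *rule* maps feature vectors to decisions in $\{0,1\}$. The model class $\mathcal F$ is a set of rules of VC dimension at most $d$. We write $\hat{\mathbb E}$ for the average over records, and call the fraction of records in a set its *mass*.

### 3.1 Measures of Loss and Predictive Disparities

Following [3], let
$$\operatorname{loss}(f)=\hat{\mathbb E}\,|Y-f(X)|,\qquad \operatorname{disp}(f)=\beta_0\hat{\mathbb E}[f(X)\mid\mathcal E_0]+\beta_1\hat{\mathbb E}[f(X)\mid\mathcal E_1].$$
Statistical parity is the case $\mathcal E_a=\{A=a\}$, $\beta_0=-1$, $\beta_1=1$. Both quantities are affine in the decisions. More generally, we describe a rule by its *profile*
$$r(f)=r^0+\frac1n\sum_{i=1}^n b_i f(X_i)\in\mathbb R^J,\qquad b_i\in[-B,B]^J,$$
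and measure distances between profiles in the sup norm. Changing a rule on mass $\eta$ moves its profile by at most $B\eta$. We treat $J$ and $B\ge2$ as fixed, and constants $c,C>0$ may depend on them.

The criteria that [3] builds from pseudo-outcomes under selective labels have this form, so our algorithms apply to them. Our lower bounds hold even when every label is observed.

### 3.2 Searching the Set of Good Models

Given a feasible loss tolerance $\epsilon$, the two problems are to find the endpoints of
$$\{\operatorname{disp}(f): f\in\mathcal F,\ \operatorname{loss}(f)\le\epsilon\}\tag{1}$$
and to solve
$$\min_{f\in\mathcal F}|\operatorname{disp}(f)|\quad\text{s.t.}\quad\operatorname{loss}(f)\le\epsilon.\tag{2}$$
A rule *solves (2) to accuracy $\alpha$* if its loss is at most $\epsilon+\alpha$ and its absolute disparity exceeds the minimum by at most $\alpha$. A lottery $Q$ over $\mathcal F$ has profile $r(Q)=\mathbb E_{f\sim Q}\,r(f)$. FaiRS solves both problems with $r(\mathcal F)$ replaced by its convex hull.

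**Definition 1.** On input $w\in\mathbb R^n$, the **oracle** returns a model in $\mathcal F$ that maximizes $\langle w,f\rangle=\sum_i w_if(X_i)$. An **oracle algorithm** knows the data and $d$, and accesses $\mathcal F$ only through such calls. It may be randomized, adaptive and computationally unbounded. It must work however the oracle breaks ties.

**Definition 2.** A **$k$-ensemble** is a rule $\varphi(f_1(x),\dots,f_k(x))$, where $\varphi$ is any Boolean function and $f_1,\dots,f_k$ were returned by the oracle.

Arbitrary weights cover reweighing, relabeling and resampling. Restricting attention to returned models loses nothing, since one call checks whether a guessed labeling of the records belongs to $\mathcal F$.

## 4 Limits of the Reductions Approach over the Set of Good Models

### 4.1 Computing the Range of Predictive Disparities

The convex hull is easy to compute. The following fact is standard [13, 17].

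**Lemma 1.** *With $O(\alpha^{-J})$ calls one can list models such that every point of $r(\mathcal F)$ is within $\alpha$ of the convex hull of their profiles.*

Our first theorem is a converse. It applies to every class, after an enlargement that barely changes the set of profiles.

**Theorem 1.** *Let $\alpha\in(0,1)$, let $t\ge1$ be an integer, and suppose the feature vectors are distinct and $n\ge Ct/\alpha$. For every class $\mathcal F$ and lottery $Q$ over $\mathcal F$, there are a class $\mathcal F_0\supseteq\mathcal F$ and a random rule $z$ with these properties.*

1. *Every point of $r(\mathcal F_0)$ is within $\alpha$ of $r(\mathcal F)$, and $\mathrm{VC}(\mathcal F_0\cup\{z\})\le\mathrm{VC}(\mathcal F)+Ct$.*
2. *The profile $r(z)$ is within $\alpha$ of $r(Q)$ with probability at least $1-2Je^{-c\alpha t}$.*
3. *For suitable tie-breaking, any algorithm making $q$ calls receives the same answers from $\mathcal F_0$ and $\mathcal F_0\cup\{z\}$ with probability at least $1-qe^{-c\alpha^3t}$.*

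To interpret the theorem, take $\mathrm{VC}(\mathcal F)\le d/2$ and $t$ proportional to $d$. Consider an audit that makes $e^{o(d)}$ calls and, for every class of dimension at most $d$, reports an interval containing (1) with probability $2/3$. Let $Q$ be any lottery over $\mathcal F$ with loss at most $\epsilon-\alpha$. On $\mathcal F_0$, the interval must come within $\alpha$ of $\operatorname{disp}(Q)$ with probability $2/3-o(1)$, even if no good model does. In this sense FaiRS gives the best possible outer bound on the range.

The theorem also tells us when a single optimal model can be found. Partition the records into $J$ cells of fixed positive mass, for example by group and outcome. Let $r_j(f)$ be the average of $f$ on cell $j$. Recall that $\Phi$ is *quasi-concave* if its minimum over any segment is attained at an endpoint.

**Corollary 1.** *Let $\Phi$ be continuous on $[0,1]^J$. If $\Phi$ is quasi-concave, a model minimizing $\Phi(r(f))$ to any fixed accuracy can be found with $O(1)$ calls. Otherwise, for some fixed accuracy, succeeding with probability $2/3$ requires $e^{\Omega(d)}$ calls.*

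Maximizing the F-score falls in the first case. Minimizing the absolute disparity or the worst group's error falls in the second.

The exponent has the right order. For fixed $\alpha$, sample $O(d)$ records and list the $e^{O(d)}$ labelings that $\mathcal F$ realizes on them, extending one record at a time with one call per candidate. By the $\varepsilon$-net theorem [25], with probability at least $2/3$ every model differs from a listed one on mass at most $\alpha/B$.

### 4.2 When Less Discriminatory Models Are Abundant

Theorem 1 hides one model. One might hope that the search becomes easy when alternatives are plentiful. It does not.

**Theorem 2.** *For every $\alpha\in(0,1/2)$ there is $c>0$ such that the following holds for large $d$, with statistical parity as the disparity. There are data and a random class $\mathcal F$, with a tie-breaking rule, such that for any algorithm making at most $e^{cd}$ calls, with probability at least $1-e^{-cd}$:*

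1. *$\mathrm{VC}(\mathcal F)\le d$, and every model has the smallest loss attainable by any rule;*
2. *all but an $e^{-cd}$ fraction of the models have $|\operatorname{disp}|\le\alpha$;*
3. *every model returned by the oracle has $|\operatorname{disp}|\ge1/2-\alpha$.*

A long and unsuccessful search therefore does not by itself show that less discriminatory models are rare.

## 5 Optimizing over the Set of Good Models with Deterministic Ensembles

We now let the algorithm combine models, and ask it to compete with the best single model.

### 5.1 Computing the Ensemble

A lottery can be imitated by dividing the applicants into small cells and assigning a model to each cell. The difficulty is that the cells must be defined by models in $\mathcal F$. Some large cells cannot be divided by any model. Others can be, but by models that the oracle almost never returns.

We divide cells by fitting noise. If some model cuts the large cells substantially, it occasionally correlates well with random weights. The oracle need not return that model. However, its answer must correlate at least as well, and a model that barely cuts the cells is unlikely to do so.

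Fix $L\in[1,d]$, a failure probability $\delta$ and a small absolute constant $c_1$. Set
$$\eta=\frac{\alpha}{(2J+4)B},\qquad \gamma=\frac{c_1\,\eta L/d}{\log(ed/(\eta L))},\qquad N=\Big\lceil5e^L\log\frac{1+1/\gamma}{\delta}\Big\rceil.$$
A cell of a partition is *large* if its mass exceeds $2\eta$, and *small* otherwise. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ that subtracts the cell mean on each large cell and is zero on small cells. The *impurity* of $f$ is $\operatorname{imp}(f)=\|\Pi f\|_2^2/n$.

> **Algorithm 1: Split and round**
>
> 1. Start with one cell containing all records.
> 2. Call the oracle on $\Pi\xi$ for $N$ independent standard Gaussian vectors $\xi$. If some answer has impurity at least $\gamma$, split every large cell by that model and repeat this step.
> 3. Apply Lemma 1 with accuracy $B\eta$ to the contribution of the small cells to the profile.
> 4. Consider each lottery over at most $J+1$ listed models whose weights are multiples of $1/\lceil(J+1)/\eta\rceil$. Round it to one model per small cell using Lemma 6.
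> 5. Combine each rounding with each assignment of constants to the large cells, and output the resulting rules.

### 5.2 Error Analysis

**Proposition 1.** *Algorithm 1 makes at most $(1+1/\gamma)N+O(\alpha^{-J})$ calls and outputs $k$-ensembles with $k\le1/\gamma+J+1$. With probability at least $1-\delta$, every point of $r(\mathcal F)$ is within $\alpha$ of the profile of some output.*

To solve (2), we select the output of least absolute disparity among those with loss at most $\epsilon+\alpha$. For fixed $\alpha$, the running time is polynomial in $n$ and the number of calls. Each output is a decision tree over models in $\mathcal F$, so it is defined for new applicants.

Our main theorem shows that no algorithm can use substantially fewer models. Let $k^*(d,q)$ be the least $k$ such that some algorithm making $q$ calls returns a $k$-ensemble that solves (2) to accuracy $\alpha$, with probability at least $2/3$ on every instance.

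**Theorem 3 (Calls versus models).** *Fix $\alpha\in(0,1/5]$. There are $c,C>0$ such that, for all large $d$ and all $d^3\le q\le e^{cd}$,*
$$c\,\frac{d}{\log q}\log\frac{d}{\log q}\ \le\ k^*(d,q)\ \le\ C\,\frac{d}{\log q}\log\frac{d}{\log q}.$$
*The lower bound holds for statistical parity with two equal groups and $n=O(d^2\log^2d)$ records.*

In particular, $k^*(d,q)=\Theta(d)$ for each polynomial budget $q\ge d^3$.

## 6 Application: Monotone Lending Rules

The preceding lower bounds treat the class as a black box. We now show that the obstacle also arises in a familiar class whose structure is fully known.

Suppose each applicant has $p$ numerical risk factors, and $f(x)=1$ means denial. A rule is *monotone* if $x\le x'$ coordinatewise implies $f(x)\le f(x')$. That is, no applicant is denied while one who is at least as risky on every factor is approved. Let $\mathcal F$ be the class of all monotone rules. Its oracle is a minimum cut computation [26], so both the most accurate rule and the least discriminatory good lottery can be found in polynomial time for every $p$.

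**Theorem 4.**

1. *If $p\le3$, one can list monotone rules in time $n^{O(\alpha^{-3})}$ such that every point of $r(\mathcal F)$ is within $\alpha$ of a listed profile. In particular, a listed rule solves (2) to accuracy $\alpha$.*
2. *Let $p\ge4$ and assume the randomized exponential time hypothesis. For some constant $\alpha>0$, no randomized polynomial-time algorithm can distinguish these two cases for statistical parity:*
   - *some monotone rule has loss at most $\epsilon$ and zero disparity;*
   - *every monotone rule with loss at most $\epsilon+\alpha$ has disparity greater than $\alpha$.*

Part 2 places no restriction on how the rule is built, so hashing cannot help a lender who requires monotonicity. Moreover, a vote with nonnegative weights over monotone rules is monotone. Hence no polynomial-time method can derandomize the reductions approach by such voting, however many models it uses.

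## 7 Conclusion

The reductions approach efficiently computes the convex hull of what a model class can achieve, and in general it cannot see inside that hull. Replacing its lottery by a single model costs $e^{\Theta(d)}$ calls. Replacing it within a polynomial budget costs $\Theta(d)$ models.

These are worst-case results, and the tradeoff is tight for fixed accuracy. We have not determined its optimal dependence on $\alpha$. The ensemble bound concerns binary decisions: for real-valued scores with a convex loss and a disparity in means, one can simply average the models in a lottery. For auditors, a range computed from lotteries can rule out a less discriminatory model. Showing that one exists requires exhibiting it or using further structure of the class.

## A Proofs of Main Results

### Proof of Lemma 1

For each $\lambda$ in an $(\alpha/B)$-net of the $\ell_1$ unit sphere, call the oracle with $w_i=\langle\lambda,b_i\rangle$. Suppose $r(f)$ is farther than $\alpha$ from the hull of the answers. Then some unit vector $\lambda$ has $\langle\lambda,r(f)-r(g)\rangle>\alpha$ for every answer $g$. Since $\|r(f)-r(g)\|_\infty\le B$, the nearest net point $\lambda'$ has $\langle\lambda',r(f)-r(g)\rangle>0$ for every answer. This contradicts the optimality of the answer to $\lambda'$. $\square$

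### Proof of Theorem 1

By Carathéodory's theorem, we may assume that $Q$ has at most $J+1$ support points. Move every weight below $p_0=\alpha/(2B(J+1))$ to the heaviest model. This changes $r(Q)$ by at most $\alpha/2$. Call the new lottery $Q'$ and its support $f_1,\dots,f_s$.

Divide the records into $M=\lceil2Bt/\alpha\rceil$ blocks of mass at most $2/M$. For $\sigma\in[s]^M$, let $f_\sigma$ follow $f_{\sigma_m}$ on block $m$. Let $\mathcal F_0$ consist of $\mathcal F$ and all $f_\sigma$ with $\sigma$ constant outside at most $t$ blocks. Let $z=f_\sigma$, with the $\sigma_m$ drawn independently from $Q'$.

*Part 1.* Each added rule differs from some $f_j$ on mass at most $2t/M\le\alpha/B$. On any $v$ points, the added rules realize at most $s^{t+1}\sum_{j\le t}\binom vj$ labelings. This is less than $2^v$ when $v\ge Ct$. The bound follows because a union of classes of dimensions $d_1$ and $d_2$ has dimension at most $d_1+d_2+1$.

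*Part 2.* We have $\mathbb E\,r(z)=r(Q')$. Each block contributes an independent term of range at most $2B/M$ to each coordinate. By Hoeffding's inequality, some coordinate deviates by more than $\alpha/2$ with probability at most $2J\exp(-\alpha^2M/(8B^2))$.

*Part 3.* Fix $w$. Let $G_m(j)\ge0$ be the amount by which $f_j$ scores below the best of $f_1,\dots,f_s$ on block $m$. The score of $f_\sigma$ is a constant minus its *shortfall* $\sum_mG_m(\sigma_m)$. Let $T$ be the $t$ blocks with the largest values of $\max_jG_m(j)$, and let $\tau$ be the smallest of these $t$ values.

Use the best model on each block of $T$, and one model drawn from $Q'$ everywhere else. Averaging over the draw shows that some member of $\mathcal F_0$ has shortfall at most
$$g=\sum_{m\notin T}\mathbb E\,G_m(\sigma_m).$$
If $\tau=0$, then $g=0$ and $z$ cannot do better. Otherwise, the shortfall of $z$ is at least $\sum_m\min\{G_m(\sigma_m),\tau\}$. This is a sum of $M$ independent variables in $[0,\tau]$, with mean at least $g+tp_0\tau$. It falls below $g$ with probability at most
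$$\exp(-2t^2p_0^2/M)\le e^{-c\alpha^3t}.$$
Lemma 2 completes the proof. $\square$

### Proof of Corollary 1

A quasi-concave function attains its minimum over a polytope at a vertex. By Lemma 1 and uniform continuity, the best listed model is therefore nearly optimal.

If $\Phi$ is not quasi-concave, there are points $y_0,y_1$ and a point $y$ between them with $\Phi(y)<\min\{\Phi(y_0),\Phi(y_1)\}-3\eta$ for some $\eta>0$. On many distinct records, take two rules with profiles close to $y_0$ and $y_1$, and a lottery over them with profile close to $y$. Apply Theorem 1 with small fixed $\alpha$ and $t$ proportional to $d$. With probability tending to one, every member of $\mathcal F_0$ is worse than $z$ by more than $\eta$, while $e^{cd}$ calls return only members of $\mathcal F_0$. $\square$

### The Instance for Theorems 2 and 3

Fix an integer $L\ge1$, a number $\gamma\le1/16$ and an absolute constant $K\ge45$. Set
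$$M=\lceil K^2L/\gamma^2\rceil,\qquad t=384L\le\gamma M.$$

*Data.* The feature space is $[M]\cup\{x^+,x^-\}$. Group 1 has two records at each point of $[M]$, one with each binary outcome. Group 0 has $M$ records at $x^+$ with $Y=1$ and $M$ records at $x^-$ with $Y=0$. A rule that errs at $x^+$ or $x^-$ has loss at least $1/2$. We identify every other rule $f$ with a subset of $[M]$, so that
$$\operatorname{loss}(f)=1/4,\qquad\operatorname{disp}(f)=|f|/M-1/2.$$

*Decoys.* Let $\mathcal S$ be the family in Lemma 3. Let $\mathcal D$ consist of all sets within Hamming distance $t$ of a member of $\mathcal S$ or of its complement. Each decoy is within distance $3\gamma M$ of $\emptyset$ or $[M]$. Moreover,
$$\log|\mathcal D|\le\log(2|\mathcal S|)+t\log(eM/t)\le C(L/\gamma)\log K,$$
with $C$ absolute. We fix $K$ large enough that
$$\log_2|\mathcal D|\le KL/(4\gamma).\tag{3}$$

*Hidden models.* Let $0\le\rho\le\sqrt{L/M}$. Draw a uniform subset $z\subseteq[M]$. Independently, put each point in a set $I$ with probability $\rho$. Let $\mathcal Z$ consist of all sets that agree with $z$ outside $I$, and let $\mathcal F=\mathcal D\cup\mathcal Z$.

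By Hoeffding's inequality, $|\operatorname{disp}(z)|\le\gamma$ except with probability $2e^{-L}$. By Lemmas 2 and 4, an algorithm making at most $e^L$ calls receives only decoys, except with probability $2e^{-L}$.

### Proof of Theorem 2

Take $\gamma=\min\{\alpha/3,1/16\}$ and $\rho=\sqrt{L/M}$. Then $\rho\le\gamma$ and $\rho M\ge KL/\gamma$. By Chernoff's bound, $\rho M/2\le|I|\le2\rho M$ except with probability $2e^{-L}$.

On these events, hidden models have $|\operatorname{disp}|\le3\gamma\le\alpha$, and every returned model is a decoy with $|\operatorname{disp}|\ge1/2-\alpha$. By (3), decoys make up at most a $2^{-\rho M/4}$ fraction of $\mathcal F$. Finally,
$$\mathrm{VC}(\mathcal F)\le\log_2|\mathcal F|\le2\rho M+1\le CL/\gamma.$$
Taking $L=\lfloor\gamma d/C\rfloor$ proves the theorem. $\square$

### Proof of Proposition 1

*Number of splits.* Consider the potential $\sum_{\text{cells}}(\text{mass}-\eta)_+$, which lies in $[0,1]$. Suppose a large cell is split into masses $a\le b$. Then $b>\eta$, so the potential falls by $\min\{a,\eta\}$. That cell contributes $ab/(a+b)\le a$ to the impurity of the splitting model. Each successful round therefore lowers the potential by at least $\min\{\gamma,\eta\}=\gamma$. There are at most $1/\gamma$ such rounds, which gives the bounds on the calls and on $k$.

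*Termination.* By Lemma 5 and the choice of $N$, with probability at least $1-\delta$, Step 2 stops only when every model in $\mathcal F$ has impurity below $\eta$.

*Accuracy.* On this event, fix $f\in\mathcal F$ and replace it by its majority value on each large cell. Since $a\le2ab/(a+b)$ for $a\le b$, this changes mass at most $2\eta$.

On the small cells, Lemma 1 and Carathéodory's theorem give a lottery over at most $J+1$ listed models that matches the contribution of $f$ within $B\eta$. Discretizing its weights costs at most $B\eta$. Rounding by Lemma 6 costs at most $2JB\eta$. The total error is at most $(2J+4)B\eta=\alpha$. $\square$

### Proof of Theorem 3

*Upper bound.* Apply Proposition 1 with $L=\frac12\log q$ and $\delta=1/3$. The bound on $k$ has the stated order. The number of calls is $O(\sqrt q\,d\log^2d)$, which is at most $q$ for large $d$.

*Lower bound.* Use the instance above with $\rho=0$, $L=\lceil\log q\rceil$ and $\epsilon=1/4$. Let $h=\max\{\mathrm{VC}(\mathcal S),t\}$. By Sauer's lemma, $\mathcal F$ realizes at most $2(12e)^{2h}+1<2^{12h}$ labelings on $12h$ points. Hence Lemma 3 gives
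$$\mathrm{VC}(\mathcal F)\le\frac{C_0L}{\gamma\log(1/\gamma)}$$
for an absolute constant $C_0$.

Let $x=d/L$. It exceeds any prescribed constant when $q\le e^{cd}$ with $c$ small. Take $\gamma=2C_0/(x\log x)$. Then $\gamma\le1/16$ and $\log(1/\gamma)\ge\frac12\log x$, so $\mathrm{VC}(\mathcal F)\le d$. Also $n=4M=O(d^2\log^2d)$.

With probability at least $1-4e^{-L}$, the optimum of (2) is at most $1/16$ and the algorithm receives only decoys. An ensemble of $k\le1/(30\gamma)$ decoys is constant on at least nine tenths of $[M]$. If its loss is at most $1/4+\alpha$, it is correct at $x^\pm$, so its absolute disparity is at least $2/5>1/16+\alpha$.

Averaging over $z$ gives a fixed class on which the algorithm fails with probability greater than $1/3$. Thus $k^*(d,q)>1/(30\gamma)=x\log x/(60C_0)$. $\square$

### Proof of Theorem 4

**Part 1.** We may take $p=3$ by adding constant features. Let $\eta=c\alpha^3$ and write ${\downarrow}x=\{x':x'\le x\}$. Fix a monotone rule $f$.

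Start with the set $Z$ of all observed feature vectors. While some $x\in Z$ has $f(x)=0$ and $Z\cap{\downarrow}x$ has mass greater than $\eta$, remove ${\downarrow}x$ from $Z$. There are at most $1/\eta$ steps, so the algorithm can enumerate the $n^{O(1/\eta)}$ candidates for the final $Z$.

Let $U$ be the set of $x\in Z$ for which $Z\cap{\downarrow}x$ has mass greater than $\eta$. Both $Z$ and $U$ are closed upward. For the correct candidate, $f=0$ outside $Z$ and $f=1$ on $U$.

Apply Lemma 7 to $Z\setminus U$. After discarding mass $O(\eta^{1/3})$, we obtain mutually incomparable parts, each of mass $O(\eta^{1/3})$. The nondecreasing $[0,1]$-valued functions on a part form a polytope. Its vertices are binary, since each such function is an average of the indicators of its upper level sets. Let $P$ be the product of these polytopes.

For each $y$ in an $\eta$-grid of $[-B,B]^J$, consider the points of $P$ whose contribution to the profile is within $\eta$ of $y$. If this set is nonempty, find a vertex $g$ of it by linear programming. The added constraints have rank at most $J$, so $g$ lies on a face of $P$ of dimension at most $J$. Hence $g$ is binary on all but $J$ parts.

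Output the indicator of the upward closure of $U$ together with the points of the binary parts where $g=1$. This rule is monotone. It equals $0$ outside $Z$, equals $1$ on $U$, and agrees with $g$ on the binary parts. For the correct $Z$ and the grid point nearest to the contribution of $f$, its profile is within $O(\eta^{1/3})\le\alpha$ of $r(f)$.

**Part 2.** We use the quasi-random PCP of Khot [27] in the following form. There are an integer $h$ and constants $a>b>0$ for which it is hard to distinguish two kinds of hypergraph $(V,E)$, with edges of size at most $h$ and repeated edges allowed:

- YES: some set of half the vertices contains at least an $a$ fraction of the edges.
- NO: every set of half the vertices contains at most a $b$ fraction of the edges.

Here the vertices are proof bits and the edges are query sets. A polynomial-time distinguisher would decide SAT on inputs of length $N$ in randomized time $2^{O(\sqrt N)}$, contradicting the hypothesis.

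Number the vertices and edges, and let $R$ exceed every index. For $v\in V$, $e\in E$ and each incidence $v\in e$, create the feature vectors
$$x_v=(R,R,v,-v),\qquad x_e=(e,-e,R,R),\qquad x_{ev}=(e,-e,v,-v).$$
The only comparisons among them are $x_{ev}\le x_e$ and $x_{ev}\le x_v$. Add a point $x^+$ above all of them and a point $x^-$ below all of them. The records are as follows.

| Features | Group | Number of records | Outcome |
|---|---|---|---|
| $x_{ev}$ | both | $\lvert V\rvert$ per group | $1$ |
| $x_e$ | both | $(\lvert e\rvert-1)\lvert V\rvert$ per group | $0$ |
| $x_v$ | 1 | $4\lvert E\rvert$ | half $0$, half $1$ |
| $x^+$ | 0 | $2\lvert E\rvert\lvert V\rvert$ | $1$ |
| $x^-$ | 0 | $2\lvert E\rvert\lvert V\rvert$ | $0$ |

The groups have equal size, and $u=|E||V|/n\ge1/(4h+6)$. For a monotone $f$, let $S=\{v:f(x_v)=1\}$ and
$$g_e=\sum_{v\in e}f(x_{ev})-(|e|-1)f(x_e).$$
Monotonicity gives $g_e\le1\{e\subseteq S\}$. For each $S$, some monotone rule that is correct at $x^\pm$ attains equality for all $e$.

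Let $\ell_0$ be the loss of the rule that equals $1$ only at $x^+$. Then
$$\operatorname{loss}(f)=\ell_0-\frac{2u}{|E|}\sum_eg_e+2u\cdot\#\{\text{errors at }x^\pm\}.$$
If $f$ is correct at $x^\pm$, then $\operatorname{disp}(f)=8u(|S|/|V|-1/2)$. Set $\epsilon=\ell_0-2ua$. In the YES case, there is a good model with zero disparity.

Conversely, suppose $f$ has loss at most $\epsilon+\alpha$ and disparity at most $\alpha$, where $\alpha<2ua$. Then $f$ is correct at $x^\pm$. The set $S$ contains at least an $a-\alpha/(2u)$ fraction of the edges, and $|S|/|V|\le1/2+\alpha/(8u)$. Enlarge $S$, or delete uniformly random vertices from it, to reach exactly half of $V$. Each contained edge is lost with probability at most $h\alpha/(4u)$. So some half contains at least an $a-\alpha(h+2)/(4u)$ fraction of the edges. For a small constant $\alpha$ this exceeds $b$, which rules out the NO case. $\square$

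## B Auxiliary Lemmas for Main Results

### B.1 Auxiliary Lemmas for the Oracle Lower Bounds

**Lemma 2.** *Let $\mathcal F_0$ be fixed and let $\mathcal Z$ be a random set of rules. Suppose that, for each fixed $w$, some member of $\mathcal Z$ scores strictly above all of $\mathcal F_0$ with probability at most $\pi$. Then, for suitable tie-breaking, $q$ adaptive calls receive the same answers from $\mathcal F_0$ and $\mathcal F_0\cup\mathcal Z$ with probability at least $1-q\pi$.*

*Proof.* Let the second oracle copy the first whenever that answer is optimal. Fix the algorithm's random seed and run it on $\mathcal F_0$. Its calls do not depend on $\mathcal Z$. The two runs agree unless $\mathcal Z$ wins one of these calls, so a union bound applies. $\square$

For $v\in\mathbb R^M$ and $S\subseteq[M]$, write $v(S)=\sum_{i\in S}v_i$.

**Lemma 3.** *Let $L\ge1$, $\gamma\le1/16$ and $M\ge2000L/\gamma^2$, and put $\Lambda=L/\gamma+\log M$. There is a family $\mathcal S$ of subsets of $[M]$, containing $\emptyset$, such that:*

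1. *every member has size at most $2\gamma M$;*
2. *$\max_{S\in\mathcal S}|v(S)|\ge3\sqrt L\,\|v\|_2-192L\|v\|_\infty$ for every $v\in\mathbb R^M$;*
3. *$\log|\mathcal S|\le C\Lambda$ and $\mathrm{VC}(\mathcal S)\le C\Lambda/\log(1/\gamma)$, with $C$ absolute.*

*Proof.* For Part 2 it suffices to consider $\|v\|_2=1$ and $\|v\|_\infty\le1/(64\sqrt L)$. Replacing $v$ by $-v$ if needed, assume its positive part satisfies $\|v_+\|_2^2\ge1/2$.

Let $P_0$ include each point in $S$ independently with probability $\gamma$. Let $P_1$ use probabilities $\gamma+u_i$, where $u=16\sqrt L\,v_+$, so that $u_i\le1/4$. The means of $v(S)$ under the two laws differ by at least $8\sqrt L$, so one of them has absolute value at least $4\sqrt L$. Both variances are at most $1/4$. By Chebyshev's inequality, one of the halfspaces $\{\pm v(S)\ge3\sqrt L\}$ has probability at least $3/4$ under one of the laws. Call it $H$. We have
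$$\mathbb E_{P_0}\Big(\frac{dP_1}{dP_0}\Big)^2=\prod_i\Big(1+\frac{u_i^2}{\gamma(1-\gamma)}\Big)\le e^{512L/\gamma}.$$
By Cauchy–Schwarz, $P_0(H)\ge\frac9{16}e^{-512L/\gamma}$ in either case. Chernoff's bound gives $P_0(|S|>2\gamma M)\le e^{-\gamma M/3}$. Therefore
$$P_0\big(H\cap\{|S|\le2\gamma M\}\big)\ge\pi_0:=\tfrac12e^{-512L/\gamma}.$$

These events form a range space of VC dimension at most $M+1$. By the $\varepsilon$-net theorem [25], $N=\lceil CM\pi_0^{-1}\log(2/\pi_0)\rceil$ independent draws from $P_0$ meet all of them with probability at least $3/4$. Let $\mathcal S$ consist of $\emptyset$ and the draws of size at most $2\gamma M$. Parts 1 and 2 follow, and $\log(NM)\le C\Lambda$.

For the dimension, let $m=\lceil4\log(NM)/\log(1/\gamma)\rceil\ge4$. A draw contains at least half of a fixed $m$-set with probability at most
$$2^m\gamma^{m/2}\le\gamma^{m/4}\le\frac1{NM}.$$
Shattering that set requires at least $2^{m-1}\ge m+1$ such draws, which has probability at most $M^{-(m+1)}$. By a union bound, some $m$-set is shattered with probability at most $1/M$. All three parts therefore hold together with positive probability. $\square$

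**Lemma 4.** *In the instance for Theorems 2 and 3, for each fixed $w$, a hidden model scores strictly above every decoy with probability at most $2e^{-2L}$.*

*Proof.* All models agree at $x^\pm$. After adding the weights of records with equal features, we may take $w\in\mathbb R^M$. Let $T$ index the $t$ largest values of $|w_i|$, and let $\tau$ be the smallest of them. Let $v$ equal $w$ outside $T$ and zero on $T$, so that $\|v\|_\infty\le\tau$. Put
$$W=\sum_{i\in T}(w_i)_++\tfrac12v([M]).$$

For $S,S'\in\mathcal S$, modify $S$ and $[M]\setminus S'$ to be optimal on $T$. This gives two decoys with average score $W+\frac12(v(S)-v(S'))$. Take one of $S,S'$ to be empty and the other to maximize $|v(\cdot)|$. By Lemma 3, some decoy scores at least
$$W+\tfrac32\sqrt L\,\|v\|_2-96L\tau.\tag{4}$$

The best hidden model is optimal on $I$ and follows $z$ elsewhere. Each $i\in T$ independently has $i\notin I$ and $z_i\ne1\{w_i>0\}$ with probability $(1-\rho)/2\ge3/8$. Except with probability $e^{-t/32}\le e^{-2L}$, there are at least $t/4=96L$ such points. Each loses at least $\tau$ relative to the optimum on $T$.

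Outside $T$, point $i$ contributes an independent term with range $|v_i|$ and mean $v_i/2+\rho|v_i|/2$. We have $\rho\|v\|_1\le\sqrt L\,\|v\|_2$. By Hoeffding's inequality, the sum exceeds its mean by more than $\sqrt L\,\|v\|_2$ with probability at most $e^{-2L}$. Outside these two exceptional events, every hidden model scores at most (4). $\square$

### B.2 Auxiliary Lemmas for the Proof of Proposition 1

**Lemma 5.** *If some $f^*\in\mathcal F$ has impurity at least $\eta$, each call in Step 2 returns a model of impurity at least $\gamma$ with probability at least $e^{-L}/5$.*

*Proof.* The score of $f$ is $\langle\Pi\xi,f\rangle=\langle\xi,\Pi f\rangle$. A standard Gaussian exceeds $\sqrt L$ with probability at least $e^{-L}/4$. So $f^*$ scores at least $\sqrt{n\eta L}$ with at least that probability.

Let $Z$ be the largest score among models of impurity below $\gamma$. If there are none, the claim is immediate. We use three standard results [28].

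- By Haussler's bound, $\mathcal F$ has a Euclidean cover of radius $u\sqrt n$ and size at most $(C/u)^{2d}$, for $u\le1$. The same holds for $\Pi\mathcal F$, since $\Pi$ is a contraction.
- The vectors defining $Z$ have norm at most $\sqrt{n\gamma}$. Dudley's entropy integral therefore gives $\mathbb EZ\le C\sqrt{n\gamma d\log(e/\gamma)}$.
- By Gaussian concentration, $Z\le\mathbb EZ+\sqrt{2n\gamma(L+3)}$ except with probability $e^{-L-3}\le e^{-L}/20$.

Our choice of $\gamma$ gives
$$\gamma d\log(e/\gamma)\le c_1\big(2+\log(1/c_1)\big)\eta L,\qquad 2\gamma(L+3)\le8c_1\eta L.$$
For small $c_1$, the bound on $Z$ is thus less than $\sqrt{n\eta L}$. With probability at least $e^{-L}(1/4-1/20)$, the model $f^*$ scores above $Z$, and so does the oracle's answer. $\square$

**Lemma 6.** *Given a lottery and disjoint cells of mass at most $2\eta$, one can assign a model in its support to each cell, in polynomial time, so that their total contribution to the profile changes by at most $2JB\eta$.*

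*Proof.* Let $x_{C,j}\ge0$ be the weight of model $j$ in cell $C$. Require $\sum_jx_{C,j}=1$ for each cell, and impose $J$ equations matching the contribution of the lottery. The lottery itself is feasible. A basic feasible solution has at most $J$ more positive entries than there are cells, so at most $J$ cells use more than one model. Assign those cells arbitrarily. $\square$

### B.3 Auxiliary Lemma for the Proof of Theorem 4

We use three published results. Write $a\wedge b$ for the coordinatewise minimum.

- *Shallow cuttings* [29]. Given $N$ points in $\mathbb R^3$ and $k\ge1$, one can compute in polynomial time $O(1+N/k)$ points, called apexes. Each apex dominates $O(k)$ input points. Every point that dominates at most $k$ input points is dominated by some apex.
- *Schnyder's theorem* [30]. Take pairwise incomparable points in $\mathbb R^3$ with distinct values in each coordinate. Join $a$ and $b$ if no third point dominates $a\wedge b$. The resulting graph is planar.
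- *Planar separators* [24]. From a planar graph on $N$ vertices, one can remove $O(N/\sqrt s)$ vertices in polynomial time so that each remaining component has at most $s$ vertices.

**Lemma 7.** *Let $Z\subset\mathbb R^3$ be a set of observed feature vectors such that $Z\cap{\downarrow}x$ has mass at most $\eta$ for every $x\in Z$. In polynomial time, one can discard mass $O(\eta^{1/3})$ and divide the rest into parts of mass $O(\eta^{1/3})$, with points in different parts incomparable.*

*Proof.* Replace each $x$ by $x+\kappa(x_1+x_2+x_3)(1,1,1)$ for small $\kappa>0$, and then perturb generically. This preserves the order and makes coordinates distinct. Represent repeated records by a short chain of copies just below their feature vector.

A shallow cutting with $k=\lceil\eta n\rceil$ gives $O(1/\eta)$ apexes that cover $Z$, each dominating mass $O(\eta)$. Here $\eta n\ge1$ unless $Z$ is empty. Move the apexes slightly upward to make their coordinates distinct, and delete those dominated by others. Form the planar graph in Schnyder's theorem.

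We claim that the apexes dominating any point $x$ induce a connected subgraph. Suppose not, and choose $a,b$ in different components so that $a\wedge b$ has the largest coordinate sum. They are not adjacent, so a third apex $c$ satisfies $c\ge a\wedge b\ge x$. By symmetry, assume $c$ is not in the component of $a$. We have $a\wedge c\ge a\wedge b$. Since $a$ and $b$ are incomparable, some coordinate has $b_i<a_i$, and in that coordinate $c_i>b_i$. Thus $a\wedge c$ has a larger coordinate sum, a contradiction.

Apply the separator theorem with $s=\eta^{-2/3}$. It removes $O(\eta^{-2/3})$ apexes. Discard the points they dominate, which have mass $O(\eta^{1/3})$. By the claim, all apexes dominating a remaining point lie in one remaining component, and we assign the point to that component. If $x\le y$, any apex dominating $y$ also dominates $x$, so comparable points share a part. Each part has mass $O(s\eta)=O(\eta^{1/3})$. $\square$
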